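\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mathpazo}
\usepackage[most]{tcolorbox}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtcolorbox{phenomenon}[1]{enhanced,breakable,colback=black!3,colframe=black,
  boxrule=0.8pt,title={\textsc{#1}},coltitle=black,
  attach title to upper={\par\smallskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Implementation in Two-Stage Energy Markets\\ with Risk-Averse Prosumers}
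\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A day-ahead electricity buyer who also owns balancing generation can profit by misreporting her demand. Koumpis, Kar, Tassiulas and Zampetakis asked whether a settlement that sees only reports and total consumption can recover the competitive outcome, and gave an approximately truthful one. We show that risk aversion makes exact recovery possible. In our model, demands and portfolios are bounded and private, and consumption is total demand plus independent noise with a known smooth, light-tailed, nondegenerate law. If players are risk neutral and can misreport in either direction, no bounded settlement guarantees an equilibrium with the truthful schedule. Suppose instead that their marginal value of money is bounded and their risk aversion is at least a known $\gamma>0$, however small. Then one settlement makes truth-telling a strict equilibrium, and it yields exactly the truthful total schedule, dispatch and prices in \emph{every} equilibrium under \emph{every} common prior. Each player swaps her declared real-time exposure for its expected value and faces a rare fine. Risk aversion makes the declaration truthful, and the swap then removes the motive to manipulate. The expected charge to an honest player can be made zero, apart from a rebate when she moves the day-ahead price. In a fixed market the largest payment is $O(1/\gamma)$, and this order is optimal.
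\end{abstract}

\section{Introduction}

Electricity is scheduled a day before it is used. Buyers report how much they will need, and the day-ahead operator commits that much generation. Whatever is missing at delivery is bought in a real-time market at the cost of the marginal balancing unit. A \emph{prosumer} is a buyer who also holds shares in balancing units. By reporting too little, she enlarges the shortfall, raises the real-time price and collects higher rents.

\citet{kktz} document persistent day-ahead shortfalls in European data and attribute them to this incentive. They ask for a settlement layer that recovers the competitive outcome without observing individual consumption. Their answer is a contrastive scoring-rule penalty of strength $\mu$. Under a betweenness assumption on the induced forecasts, it limits the gain from under-reporting to $\varepsilon(n)+\|w_i\|_2^2/(2\mu)$, where $w_i$ is the prosumer's vector of real-time profits and $\varepsilon(n)$ vanishes with the number of buyers. Their bound on the charge to an honest player grows linearly in $\mu$.

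Two issues remain. Lying may still pay, and a bound on the gain from one deviation does not say which schedule arises in equilibrium. The first issue looks unavoidable: a smooth expected score is flat at the truth, while a hidden interest in the outcome is not. Indeed, exact elicitation from forecasters with private interests is impossible in related models \citep{wyp,cowgill}. Those models assume risk neutrality. Electricity firms, however, hedge \citep{bl}, and a prosumer's interest in the real-time price is itself a risk. This suggests the question we study:
\begin{quote}\itshape
Can the operator use a prosumer's wish to be insured to learn her conflict of interest, cancel it, and recover the competitive outcome exactly?
\end{quote}
The difficulty is that an offer of insurance is also an opportunity to speculate. A player can declare a false position and then move the price in its favour.

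\subsection{Our Contributions}

Section~\ref{sec:model} sets out the market. Demands and portfolios are bounded and private, and misreports in both directions are allowed. Except in Theorem~\ref{thm:robust}, the consumption noise has a known smooth, light-tailed, nondegenerate law, such as a Gaussian (Assumption~\ref{as:noise}). Section~\ref{sec:incentives} proves a lower bound, and Section~\ref{sec:design} constructs the settlement.

\begin{enumerate}[label=(\arabic*)]
\item \textbf{Exact implementation in every equilibrium} (Theorem~\ref{thm:main}). Suppose that players have bounded marginal value of money and risk aversion at least $\gamma>0$. A single settlement makes truth-telling the unique best response to truth-telling. Under every common prior, with arbitrary correlation, every equilibrium has exactly the truthful total schedule. With independent signals and full-support demands, truth-telling is the only equilibrium. The operator needs only bounds on portfolios and risk attitudes, and does not need the prior.

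\item \textbf{No expected penalty for honesty} (Proposition~\ref{prop:honest}). In one version of the settlement, every honest type has expected charge zero, or negative if she moves the day-ahead price. A second version prices energy at the expected real-time price. There an honest player is fully insured, apart from a fair lottery whose expected size can be made arbitrarily small by using a larger and rarer fine.

\item \textbf{Risk aversion is necessary, and the payments have optimal order} (Theorem~\ref{thm:lower}, Corollary~\ref{cor:sharp}). For a known concave utility with slopes between two positive constants, exact implementation with bounded payments is possible if and only if the utility is not affine. For players who put weight $\kappa\to0$ on the worst half of their outcomes, the least possible bound on payments in a fixed market is $\Theta(1/\kappa)$.

\item \textbf{Robustness} (Theorems~\ref{thm:robust} and~\ref{thm:cara}). For first-order risk-averse players, such as users of conditional value at risk, and bounded mean-zero noise with bounded density, an approximate noise law suffices for exact implementation. For utilities with absolute risk aversion between two positive constants, whose slopes are unbounded, truth-telling can still be made a strict equilibrium. We do not rule out other equilibria in that case.
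\end{enumerate}

\subsection{Related Work}

\paragraph{Electricity Market Design.}
The market, the description of portfolios as payoffs contingent on capacity bins, and the information constraints come from \citet{kktz}. \citet{singhal} elicit production uncertainty by two-stage VCG payments, using individual reports after uncertainty is resolved. \citet{hubner} studies auctions of state-contingent contracts. It is well known that forward sales and reliability options weaken the motive to raise spot prices \citep{av,vrp}, and that freely chosen cash-settled positions create a motive to manipulate \citep{ks}. Our settlement must obtain the first effect without the second, although the right position is private.

\paragraph{Elicitation with Conflicts of Interest.}
\citet{boutilier} restores truthfulness by offsetting an expert's known interest, and gives approximate guarantees when the interest is uncertain. For risk-neutral forecasters with private interests, \citet{wyp} bound manipulation from below in terms of the budget. \citet{cowgill} shows that a truthful forecast-only mechanism must ignore the forecast, and studies joint reports of forecast and interest. The risk-neutral case of Theorem~\ref{thm:lower} is in the spirit of these results and of \citet{jm}. \citet{mpzj} use scoring rules to obtain approximate implementation with multidimensional types. In elicitation, risk aversion usually appears as a distortion to be corrected \citep{kw,ls}. Here it is what identifies the hidden interest.

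\paragraph{Mechanism Design beyond Risk Neutrality.}
The closest conceptual precedent is \citet{song}, who turns approximate local incentive compatibility into exact incentive compatibility using a small amount of ambiguity aversion. Our players have ordinary probabilistic beliefs and may have smooth utilities, and we control all equilibria. \citet{dp} use insurance to preserve the truthfulness of a mechanism that is already truthful for risk-neutral players. In our market no bounded mechanism of that kind exists.

We borrow several devices. Full insurance at fair prices is due to \citet{mossin}. Paying a score in probability is the binarization of \citet{rm} and \citet{ho}. Rare large penalties on a group outcome go back to \citet{mirrlees} and \citet{holmstrom}. Summing first-order conditions across players is familiar from team theory \citep{radner,ui}.

\section{Institutional Background and Model}\label{sec:model}

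\subsection{The Two-Stage Market}

Fix a delivery hour. Each of $n$ players knows her demand $d_i\in[0,\bar d]$ and reports a quantity $r_i\in[0,\bar d]$. As in \citet{kktz}, all reports are scheduled. Their analysis concerns under-reports. We also allow $r_i>d_i$, which an operator who does not know $d_i$ cannot forbid. Put
\[
\delta_i=d_i-r_i,\qquad R=\sum_i r_i,\qquad \Delta=\sum_i\delta_i\in[-T,T],\qquad T=n\bar d .
\]
The day-ahead price is $c(R)$, where $c:[0,T]\to\R$ is nondecreasing. We model total consumption as $D=\sum_i d_i+\xi$, where the noise $\xi$ stands for losses, unscheduled load and renewable output. The imbalance is
\[
\rho=D-R=\Delta+\xi .
\]
The real-time merit order divides $\R$ into intervals $B_1<\dots<B_k$, called \emph{bins}, with $k\ge2$. Let $J$ be the index of the bin containing $\rho$. The real-time price is $\bar c_J$, for a public vector $\bar c\in\R^k$. Player $i$ has a private \emph{portfolio} $w_i\in[-\bar w,\bar w]^k$, with $\bar w>0$, which pays $w_{iJ}$. This covers shares in balancing units and financial contracts on the real-time price. If she values energy at $v_i$ and the settlement charges her $\Pi_i$, her profit is
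\begin{equation}\label{eq:profit}
X_i=v_id_i-c(R)\,r_i-\bar c_J\,\delta_i+w_{iJ}-\Pi_i .
\end{equation}
The third term is the existing imbalance bill, which the day-ahead operator does not see.

\begin{assumption}[Noise]\label{as:noise}
The noise has mean zero and a known density $f\in C^2(\R)$, with $f'$ and $f''$ integrable and $\E e^{\lambda|\xi|}<\infty$ for all $\lambda$. The functions $f,f',f''$ are linearly independent on each bin, and $f(G)>0$ at the lower endpoint $G$ of $B_k$.
\end{assumption}

Centred Gaussian noise qualifies. So does $f(x)\propto(a^2-x^2)_+^3$ when all bin boundaries lie in $(-a,a)$. Define
\[
P_j(t)=\Pr(t+\xi\in B_j),\qquad \pi_j=P_j(0)>0,\qquad p^*=\pi\cdot\bar c .
\]
Thus $p^*$ is the expected real-time price under truthful reports. Player $i$'s \emph{base profit} $x_i$ and \emph{exposure} $e_i\in\R^k$ are
\[
x_i=(v_i-p^*)d_i+\pi\cdot w_i,\qquad e_{ij}=w_{ij}-\pi\cdot w_i-(\bar c_j-p^*)d_i .
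\]
Write $\|\cdot\|$ for the maximum norm and set $W=2\bar w+2\bar d\|\bar c\|$. Every exposure lies in
\[
\mathcal E=\{z\in\R^k:\ \pi\cdot z=0,\ \|z\|\le W\}.
\]
The letter $C$ denotes positive constants that depend only on the market $(n,\bar d,\bar w,c,\bar c,(B_j),f)$ and may change from line to line. Norms $\|\cdot\|_{C^m}$ are taken on $[-T,T]$.

\subsection{Preferences}

Player $i$ maximizes $U_i(X_i-x_i)$, where $U_i$ is a real functional of the law of a bounded random variable. The functional is private and may depend on the rest of her type, so subtracting $x_i$ is only a normalization.

\begin{definition}[Risk-averse preferences]\label{def:pref}
Let $M\ge1$, $\gamma>0$ and $\eta\in(0,1]$. A preference $U$ is \emph{$(M,\gamma,\eta)$-risk averse} if:
\begin{enumerate}[label=(U\arabic*),leftmargin=3.2em]
\item $\E[X-X']\le U(X)-U(X')\le M\,\E[X-X']$ whenever $X\ge X'$;
\item $U(Y+H)\le U(Y)-\gamma\,\E H^2$ whenever $H$ is independent of $Y$, $\E H=0$, $|H|\le2W$ and $\Pr(Y\neq0)\le\eta$.
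\end{enumerate}
\end{definition}

Condition (U1) bounds the marginal value of money. Comparing both variables with their maximum, it gives
\begin{equation}\label{eq:lip}
|U(X)-U(X')|\le M\,\E|X-X'|\qquad\text{for all }X,X' .
\end{equation}
Condition (U2) says that a player who is almost fully insured dislikes fair bets.

\begin{example}[Expected utility]\label{ex:eu}
Let $U(X)=\E u(X)$, where $u$ is concave, $1\le u'\le M$, and $u''\le-4\gamma$ almost everywhere on $[-2W,2W]$. Then (U1) holds, and conditioning on $Y$ gives (U2) with $\eta=1/2$. Such a $u$ can be arbitrarily close to linear.
\end{example}

\begin{example}[Conditional value at risk]\label{ex:cvar}
For $\beta\in(0,1/2]$ and $\kappa\ge0$, let $U_\kappa(X)=\E X+\kappa\CVaR_\beta(X)$. The mean of the worst $\beta$-fraction of outcomes has the standard representations \citep{ru,fs}
\begin{equation}\label{eq:cvar}
\CVaR_\beta(X)=\max_{s}\big\{s-\beta^{-1}\E(s-X)_+\big\}=\min\big\{\E[ZX]:0\le Z\le\beta^{-1},\ \E Z=1\big\}.
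\end{equation}
So (U1) holds with $M=1+\kappa/\beta$. Take $Y,H$ as in (U2) with $\eta=\beta/2$. Let $Z=\beta^{-1}$ on $\{Y<0\}$ and $Z=0$ on $\{Y>0\}$. On $\{Y=0\}$ let
\[
Z=\frac{1-\Pr(Y<0)/\beta}{\Pr(Y=0)}-\frac{\sgn H-\E\sgn H}{4}.
\]
The first fraction lies in $[1/2,4/3]$, so $Z$ is feasible in \eqref{eq:cvar}. Taking $s=0$ shows $\E[ZY]\le\CVaR_\beta(Y)$, and $\E[ZH]=-\frac14\Pr(Y=0)\,\E|H|$. Hence, with $\nu=\kappa/6$, the preference $U=U_\kappa$ satisfies
\begin{equation}\label{eq:first}
U(Y+H)\le U(Y)-\nu\,\E|H| .
\end{equation}
For $\kappa>0$ this gives (U2) with $\gamma=\kappa/(12W)$. Inequality \eqref{eq:first} is a form of first-order risk aversion \citep{ss}.
\end{example}

\subsection{Information Constraints and Equilibrium}

\begin{definition}[Settlement]
A \emph{settlement} gives each player a set of messages, each of which includes a quantity $r_i$. The charges $\Pi_i$ are functions of the messages, of $D$ and of the operator's own random draws. The \emph{stake} of the settlement is the supremum of $|\Pi_i|$ over all players and outcomes.
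\end{definition}

An \emph{information structure} is a common prior over one signal per player, taking values in standard Borel spaces. A player's signal determines her type $(v_i,d_i,w_i,U_i)$ and may contain anything else. The noise and the operator's draws are independent of the signals and of each other. An \emph{equilibrium} assigns messages measurably to signals so that, almost surely, each player's message maximizes $U_i$ under her conditional belief. Randomization by the players is treated as part of their signals, so mixed and correlated play are included.

\begin{definition}[Exact implementation]
An equilibrium is \emph{exact} if $\Delta=0$ almost surely. A settlement \emph{implements exactly} on a class of preferences if, under every information structure with preferences in that class, an equilibrium exists and all equilibria are exact.
\end{definition}

In an exact equilibrium, generator dispatch and prices in both stages equal their values under truthful reports, which are the competitive benchmark of \citet{kktz}. Their design objective is the mean squared imbalance. Since $\E\rho^2=\E\xi^2+\E\Delta^2$, it reaches its floor $\E\xi^2$ precisely at exact equilibria.

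\section{Incentives}\label{sec:incentives}

We first show that neither richer messages nor knowledge of the prior can replace risk aversion.

\begin{theorem}[Exactness needs risk aversion]\label{thm:lower}
Under Assumption~\ref{as:noise}, there are constants $c_0,\kappa_0>0$ and a prior on demands and portfolios with the following property. Suppose that signals are independent and that player $1$ has preference $U_\kappa$, with $\beta=1/2$ and $0\le\kappa\le\kappa_0$. Then every settlement with an exact equilibrium has stake at least $c_0/\kappa$. If $\kappa=0$, no settlement of finite stake has an exact equilibrium.
\end{theorem}

\begin{phenomenon}{Why nearly linear preferences force large payments}
A nearly risk-neutral consumer and prosumer with the same demand must be offered nearly equivalent contracts. These contracts have to deter the prosumer from under-reporting without tempting the consumer to over-report. This bends the consumer's value function sharply at every demand level, and the noise limits how much bending bounded payments can create.
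\end{phenomenon}

\begin{proof}
Let all demands and portfolios other than player $1$'s be fixed, and let $d_{-1}$ be the others' total demand. Let $d_1$ be uniform on $[0,\bar d]$. Independently, $w_1$ is $0$ or $w^+=(0,\dots,0,\bar w)$ with equal probability. The portfolio $w^+$ is a share in the second most expensive balancing unit. Take an exact equilibrium of a settlement with finite stake $S$. Put $b=S+1$ and $M=1+2\kappa$, and assume $\kappa\le1$.

\smallskip\noindent\emph{Step 1: Reduction to one player.}
The variables $\delta_1$ and $\sum_{i\ne1}\delta_i$ are independent and sum to zero, so both are constant. As $d_1$ is uniform on $[0,\bar d]$ and $r_1\in[0,\bar d]$, both are zero. Call $d$ \emph{good} if both types $(d,0)$ and $(d,w^+)$ have an optimal message with quantity $d$. Almost every $d$ is good.

Adding a constant to profit does not change the ranking given by $U=U_\kappa$, so we evaluate $X_1-v_1d_1$. Let $V(d)$ and $V^+(d)$ be the optimal values of the two types. The consumer can copy the prosumer's message, so (U1) gives
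\begin{equation}\label{eq:copy}
V(d)\ge V^+(d)-M\bar w\pi_k\qquad\text{for good }d .
\end{equation}

\smallskip\noindent\emph{Step 2: Imitating a neighbouring demand.}
Fix a good $d$ and an optimal message of type $(d,0)$ with quantity $d$. Let $Z(x)$ be the random amount $-c(d+d_{-1})d-\Pi_1$ that this message yields when $\rho=x$. A consumer with demand $d+s$ who sends it receives
\[
X^s=Z(s+\xi)-s\,\bar c_J,\qquad\text{where } s+\xi\in B_J .
\]
Therefore $V(d)=U(X^0)$, and by optimality and (U1),
\begin{equation}\label{eq:imitate}
V(d+s)\ge U(X^s),\qquad V^+(d+s)\ge U(X^s)+\bar wP_k(s).
\end{equation}
Let $s_0$ be a median of $X^0$ and $u(x)=x+\kappa\,(s_0-2(s_0-x)_+)$. By \eqref{eq:cvar}, $U(X)\ge\E u(X)$ for all $X$, with equality at $X^0$. The slopes of $u$ lie in $[1,1+2\kappa]$, and $\bar u(x)=\E u(Z(x))$ is bounded by $Cb$. Hence
\[
U(X^s)\ge\int\bar u(x)f(x-s)\,dx-s\sum_j\bar c_jP_j(s)-2\kappa|s|\,\|\bar c\| ,
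\]
with equality at $s=0$. The first and second differences of $f$ with step $t>0$ have $L^1$ norms at most $t\|f'\|_1$ and $t^2\|f''\|_1$. It follows that
\begin{equation}\label{eq:smooth}
U(X^{\pm t})\ge V(d)-Cbt,\qquad U(X^t)+U(X^{-t})\ge2V(d)-Cbt^2-C\kappa .
\end{equation}

\smallskip\noindent\emph{Step 3: Summing along a grid.}
For small $t$ we have $P_k(t)-\pi_k\ge f(G)t/2$. If $d-t$, $d$ and $d+t$ are good, then \eqref{eq:copy} at $d+t$, together with \eqref{eq:imitate} and \eqref{eq:smooth}, gives
\begin{equation}\label{eq:bend}
V(d+t)+V(d-t)-2V(d)\ge\tfrac12\bar wf(G)\,t-C\kappa-Cbt^2 .
\end{equation}
For $t\le\bar d/6$, a suitable offset gives a grid of good points with spacing $t$ and at least $\bar d/(2t)$ interior points. Sum \eqref{eq:bend} over the interior points. The left side telescopes to two first differences of $V$, each at most $Cbt$ in absolute value by \eqref{eq:imitate} and \eqref{eq:smooth}. So there are market constants $C_1,t_1>0$ with
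\[
t\le C_1(\kappa+bt^2)\qquad\text{for all }t\in(0,t_1].
\]
For $\kappa=0$ this fails as $t\to0$. For small $\kappa>0$, the choice $t=2C_1\kappa$ gives $S+1\ge1/(4C_1^2\kappa)$, which proves the claim.
\end{proof}

\section{Mechanism Design}\label{sec:design}

The idea is as follows. A player declares an exposure $z$ and is insured against it at fair prices, which leaves her with the residual $h=e_i-z$. Misreporting demand by $\delta$ then gains about $|\delta|\,\|h\|$. A fine costs her about $K\delta^2$, and the residual risk costs her about $\gamma\|h\|^2$. Neither cost alone beats the gain, but their sum does once $K\gamma$ is large.

For this to be exact, the fine must not itself create a demand for insurance. It must therefore be independent of the real-time price under truthful play, and still detect shifts of the imbalance. This is possible because the price reveals only the bin of $\rho$, and not its position within the bin.

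\subsection{A Score That Is Independent of the Real-Time Price}

For a bounded function $\psi$, call $t\mapsto\E[\psi(t+\xi)\one\{t+\xi\in B_j\}]$ its $j$-th \emph{transform}.

\begin{lemma}[Balanced score]\label{lem:score}
Under Assumption~\ref{as:noise} there is $\lambda_0\ge1$ such that, for each $\lambda\ge\lambda_0$, some bounded function $\ell\ge0$ has $C^3$ transforms $S_1,\dots,S_k$, with sum $L$, that satisfy the following for all $j$ and all $|t|\le T$:
\begin{enumerate}[label=(\alph*)]
\item $S_j(0)=\pi_jL(0)$, \ $L(0)\le C\lambda^{-2}$ \ and \ $L'(0)=0$;
\item $L''(t)\ge\frac12$, \ $t^2\le2tL'(t)$ \ and \ $|L'(t)-L''(0)t|\le4\lambda\,tL'(t)$;
\item $|S_j'(0)|\le C\lambda^{-1}$ \ and \ $S_j''(t)\ge-C\lambda^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: An exponential supported in the top bin.}
Choose $G<G'<G''$ with $\Pr(\xi>G'')>0$. Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,G]$ and to $1$ on $[G',\infty)$. Put $m=\E e^{\lambda\xi}\ge e^{\lambda G''}/C$ and, for $N>0$,
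\[
\psi(x)=\big(\theta(x)-\theta(x-N)\big)e^{\lambda x}/m .
\]
This function is smooth, nonnegative, compactly supported, and zero outside $B_k$. The difference $e^{\lambda t}-\E\psi(t+\xi)$ has two parts. The part with factor $1-\theta$ has $C^3$ norm at most $C\lambda^3e^{-\lambda(G''-G')}\le C$. The part with factor $\theta(\cdot-N)$ has $C^3$ norm at most $C\lambda^3e^{\lambda T}\,\E[e^{\lambda\xi};\,\xi\ge G+N-T]/m$. Fix $N$ so large that this is at most $1$.

\smallskip\noindent\emph{Step 2: Balancing.}
Let $\ell_+=\psi+\pi_k^{-1}\E[\psi(\xi)]\,\one_{\R\setminus B_k}$. The conditional mean of $\ell_+(\xi)$ is the same in every bin. Since $\E\psi(\xi)\le1$ and $P_j\in C^3$, the $j$-th transform of $\ell_+$ is $e^{\lambda t}\one\{j=k\}$ plus a function of $C^3$ norm at most $C$. The mirror construction in $B_1$ gives $\ell_-$, with leading term $e^{-\lambda t}\one\{j=1\}$.

The functions $L_\pm(t)=\E\ell_\pm(t+\xi)$ satisfy $L_\pm'(0)=\pm\lambda+O(1)$. Hence $a_\pm=\lambda/|L'_\pm(0)|$ tends to $1$ as $\lambda\to\infty$. Set $\ell=(a_+\ell_++a_-\ell_-)/(2\lambda^2)$. Then
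\[
S_j(t)=\frac{a_+e^{\lambda t}\one\{j=k\}+a_-e^{-\lambda t}\one\{j=1\}+Q_j(t)}{2\lambda^2},\qquad\|Q_j\|_{C^3}\le C .
\]
This formula, the equal conditional means and the choice of $a_\pm$ give (a) and (c).

\smallskip\noindent\emph{Step 3: Convexity.}
For large $\lambda$, the formula gives $L''(t)\ge\frac12\cosh\lambda t$ and $|L'''(t)|\le2\lambda\cosh\lambda t\le4\lambda L''(t)$. The first bound and $L'(0)=0$ give $t^2\le 2tL'(t)$. Integrating the second gives $|L''(s)-L''(0)|\le4\lambda|L'(s)|$. Integrating again, and using that $L'$ is increasing, completes (b).
\end{proof}

We also need two functions that let the operator return a price difference without distorting reports.

\begin{lemma}[Rebate functions]\label{lem:rebate}
Under Assumption~\ref{as:noise} there are bounded functions $\chi_0,\chi_1$ whose transforms $N_{0j},N_{1j}$ are smooth and satisfy $N_{0j}(t)=\pi_j+O(|t|^3)$ and $N_{1j}(t)=\pi_jt+O(|t|^3)$ for every $j$.
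\end{lemma}

\begin{proof}
Let $\chi$ be smooth with compact support in the interior of $B_j$. Its $j$-th transform is smooth and its other transforms vanish. The value and first two derivatives of the $j$-th transform at $0$ are $\int\chi f$, $-\int\chi f'$ and $\int\chi f''$. By linear independence these three numbers can be prescribed freely. Prescribe $(\pi_j,0,0)$ or $(0,\pi_j,0)$, and sum over $j$.
\end{proof}

\subsection{The Swap Settlement}

The operator chooses a \emph{reference price} $p_i$ for energy. It is either the expected real-time price $p^*$ or the leave-one-out day-ahead price $c(R-r_i)$. In both cases the gap $g_i=p^*-p_i$ does not depend on player $i$'s message. Let
\[
\Gamma=\sup|g_i|\cdot\big(\bar d\,\|\chi_0\|_\infty+\|\chi_1\|_\infty\big),\qquad
F_0(\lambda)=1+3\Gamma+2\|\ell\|_\infty+\sum_j\|S_j\|_{C^2}.
\]
On a first reading one may take $p_i=p^*$, so that $g_i=\Gamma=0$.

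\begin{definition}[Swap settlement]\label{def:swap}
Fix $\lambda\ge\lambda_0$, $K\ge1$ and $\eta\in(0,1]$, and let $F=F_0(\lambda)K/\eta$. Player $i$ sends $(r_i,z_i)\in[0,\bar d]\times\mathcal E$. After observing $\rho$, the operator draws
\[
Y_i=\begin{cases}
-F&\text{with probability }\big[K\ell(\rho)+\Gamma-g_i\big(r_i\chi_0(\rho)+\chi_1(\rho)\big)\big]/F,\\[2pt]
+F&\text{with probability }\big[KL(0)+\Gamma\big]/F,\\[2pt]
0&\text{otherwise,}
\end{cases}
\]
and charges
\begin{equation}\label{eq:charge}
\Pi_i=z_{iJ}+\big(\bar c_J-c(R)\big)r_i-Y_i .
\end{equation}
The \emph{truthful message} is $(d_i,e_i)$.
\end{definition}

The probabilities of the fine $-F$ and the prize $+F$ are nonnegative and sum to at most $\eta$. Substituting \eqref{eq:charge} into \eqref{eq:profit} gives, for every message profile,
\begin{equation}\label{eq:reduced}
X_i-x_i=h_{iJ}+Y_i,\qquad h_i=e_i-z_i,\qquad \pi\cdot h_i=0,\qquad\|h_i\|\le2W .
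\end{equation}
For a truthful message the charge is $(w_{iJ}-\pi\cdot w_i)+(p^*-c(R))d_i-Y_i$. The player hands over her real-time rents and receives their expected value.

\subsection{Objectives}

\subsubsection{Exact Incentive Compatibility}

\begin{theorem}[Exact implementation]\label{thm:main}
Let Assumption~\ref{as:noise} hold and let all preferences be $(M,\gamma,\eta)$-risk averse. There is a market constant $C_*\ge1$ such that, for either reference price and every $\lambda\ge\lambda_0$, the swap settlement with
\[
K=C_*\,(1+M^2/\gamma)\,(1+2T\lambda)
\]
has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If the others are truthful, the truthful message is a player's unique best response, whatever she believes about their types.
\item Under every information structure, every equilibrium has $\Delta=0$ and $z_i=e_i$ for all $i$, almost surely. If the signals are independent and the support of each $d_i$ contains $0$ and $\bar d$, then also $r_i=d_i$ almost surely.
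\item For $\lambda=\lambda_0$ the stake is at most $C(1+M^2/\gamma)/\eta$.
\end{enumerate}
\end{theorem}

\begin{phenomenon}{Why no biased equilibrium survives}
A player keeps residual exposure only to the extent that she expects the schedule to be wrong. She worsens the schedule only to the extent that she keeps residual exposure. A strong fine makes this feedback a contraction, so the only self-consistent scheduling error is zero.
\end{phenomenon}

The proof uses two lemmas. For a law $q$ of $(J,Y)$ on $\{1,\dots,k\}\times\{-F,0,F\}$, let $q^Y$ be the marginal law of $Y$ and put $V(q,h)=U(h_J+Y)$. Total variation distance is denoted by $\TV$.

\begin{lemma}[Comparison]\label{lem:couple}
Let $U$ satisfy \textup{(U1)}. Suppose that $q$ and $q'$ give the prize the same probability, and that $q'$ gives the fine a probability smaller by $\alpha\ge0$. Then
\[
V(q',h)\ge V(q,h)+\alpha F-4M\|h\|\,\TV(q,q').
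\]
\end{lemma}

\begin{proof}
Draw from $q$ and cancel the fine at random, so that its probability falls by $\alpha$. The resulting law $q''$ has $V(q'',h)\ge V(q,h)+\alpha F$ by (U1). Also $\TV(q,q'')=\alpha\le\TV(q,q')$. The laws $q''$ and $q'$ have the same $Y$-marginal. Couple them with equal $Y$, and couple the bins maximally given $Y$. The bins then differ with probability $\TV(q'',q')\le2\,\TV(q,q')$, and the payoffs differ by at most $2\|h\|$. Apply \eqref{eq:lip}.
\end{proof}

Now fix a player $i$, her type, and any belief about the others' types and messages. Let $\E_i$ denote expectation under this belief. When she chooses $\delta_i=\delta$, let $q_\delta$ be the law of $(J,Y_i)$. It does not depend on $z_i$. Define
\[
\phi(\delta)=F\,q_\delta(Y=-F),\qquad a=\E_i\,L'(\Delta),\qquad b=\E_i[\Delta L'(\Delta)] .
\]
Thus $\phi$ is her expected fine. By Lemma~\ref{lem:score}(b), $b\ge\frac12\E_i\Delta^2$.

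\begin{lemma}[Effect of a report]\label{lem:effect}
With constants independent of the belief and of $\lambda$, $K$ and $\eta$,
\begin{align}
\TV(q_\delta,\ \pi\otimes q_\delta^Y)&\le C\,(|a|+\lambda b),\label{eq:e1}\\
\TV(q_\delta,\ q_{\delta'})&\le C\,|\delta-\delta'|,\label{eq:e2}\\
|\phi'(\delta)-Ka|&\le C\,\E_i\Delta^2.\label{eq:e3}
\end{align}
\end{lemma}

\begin{proof}
Conditionally on $\Delta=t$ and $g_i=g$, and with $r=d_i-\delta$,
\begin{align*}
\Pr(J=j)&=P_j(t),\\
\Pr(J=j,\,Y=F)&=F^{-1}\big(KL(0)+\Gamma\big)P_j(t),\\
\Pr(J=j,\,Y=-F)&=F^{-1}\big[KS_j(t)+\Gamma P_j(t)-g\,(rN_{0j}(t)+N_{1j}(t))\big].
\end{align*}
We have $F\ge1$ and $K\sum_j\|S_j\|_{C^2}\le F$. So all three expressions have derivative in $\delta$ bounded by $C$, which proves \eqref{eq:e2}.

For \eqref{eq:e1}, subtract from each expression $\pi_j$ times its sum over all bins. By Lemma~\ref{lem:rebate}, the terms containing $g$ leave $O(|t|^3)$, which is at most $Ct^2$. The rest is a combination of $P_j-\pi_j$ and $(K/F)(S_j-\pi_jL)$ with bounded deterministic coefficients. Both functions have $C^2$ norm at most $C$ and vanish at $0$, by Lemma~\ref{lem:score}(a). Expanding at $0$ and then taking expectations bounds the left side of \eqref{eq:e1} by $C(|\E_i\Delta|+\E_i\Delta^2)$. Lemma~\ref{lem:score}(b) gives $|\E_i\Delta|\le2|a|+8\lambda b$ and $\E_i\Delta^2\le2b$.

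For \eqref{eq:e3}, put $N_0=\sum_jN_{0j}$ and $N_1=\sum_jN_{1j}$. Then
\[
\phi'(\delta)=Ka-\E_i\big[g_i\big(-N_0(\Delta)+rN_0'(\Delta)+N_1'(\Delta)\big)\big].
\]
The inner bracket is $O(\Delta^2)$, because $N_0$ and $N_1$ are smooth with $N_0(t)=1+O(|t|^3)$ and $N_1(t)=t+O(|t|^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a player and a belief as above. By \eqref{eq:reduced} she maximizes $V(q_\delta,h)$. This function is continuous by \eqref{eq:lip} and \eqref{eq:e2}, and her message set is compact, so a best response exists. Let $(\delta,h)$ describe any best response.

\smallskip\noindent\emph{Step 1: The residual exposure is small.}
She could keep her quantity and declare $z_i=e_i$, so $U_i(Y_i)\le V(q_\delta,h)$. Apply Lemma~\ref{lem:couple} with $\alpha=0$ and $q'=\pi\otimes q_\delta^Y$, and then (U2). With $\pi_{\min}=\min_j\pi_j$, this gives
\[
V(q_\delta,h)\le U_i(Y_i)-\gamma\pi_{\min}\|h\|^2+4M\|h\|\,\TV(q_\delta,\pi\otimes q_\delta^Y).
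\]
By \eqref{eq:e1},
\begin{equation}\label{eq:h}
\|h\|\le\frac{CM}{\gamma}\,(|a|+\lambda b).
\end{equation}

\smallskip\noindent\emph{Step 2: Moving towards the truth.}
Suppose $\delta\ne0$ and let $\sigma=\sgn\delta$. For small $s>0$ the choice $\delta-\sigma s$ is feasible. If $\sigma\phi'(\delta)>0$, this choice lowers the expected fine by $\sigma\phi'(\delta)s+o(s)$ and leaves the prize probability unchanged. It cannot be an improvement, so Lemma~\ref{lem:couple} and \eqref{eq:e2} give $\sigma\phi'(\delta)\le CM\|h\|$. The same bound is trivial if $\sigma\phi'(\delta)\le0$. By \eqref{eq:e3},
\begin{equation}\label{eq:foc}
\sigma Ka\le C\,\big(M\|h\|+\E_i\Delta^2\big).
\end{equation}

\smallskip\noindent\emph{Step 3: Combining.}
Suppose $\delta a>0$. Then \eqref{eq:h} and \eqref{eq:foc} give
\[
K|a|\le C_*(1+M^2/\gamma)(|a|+\lambda b)
\]
for a market constant $C_*\ge1$. With the stated $K$, this reads $|a|\le b/(2T)$. Since $|\delta|\le\bar d=T/n$,
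\begin{equation}\label{eq:key}
\delta_i\,\E_i\,L'(\Delta)\le\frac1{2n}\,\E_i[\Delta L'(\Delta)] .
\end{equation}
This also holds when $\delta a\le0$. So it holds for every best response to every belief.

\smallskip\noindent\emph{Step 4: Truthful opponents.}
If the others are truthful, then $\Delta=\delta$, and \eqref{eq:key} reads $b\le b/(2n)$. Hence $b=0$, so $\delta=0$ and $a=0$. Now \eqref{eq:h} gives $h=0$. This proves (i).

\smallskip\noindent\emph{Step 5: All equilibria.}
In an equilibrium, \eqref{eq:key} holds almost surely with $\E_i$ conditional on player $i$'s signal, and $\delta_i$ is a function of that signal. Take expectations under the common prior and sum over $i$:
\[
\E[\Delta L'(\Delta)]\le\tfrac12\,\E[\Delta L'(\Delta)] .
\]
As $tL'(t)\ge t^2/2$, we obtain $\Delta=0$ almost surely. Then $a=b=0$ at almost every signal, and \eqref{eq:h} gives $z_i=e_i$.

With independent signals, the $\delta_i$ are independent and sum to zero, so each is constant. Since $d_i-\delta_i\in[0,\bar d]$, the support condition forces $\delta_i=0$. This proves (ii). Finally, $|\Pi_i|\le F+C$, which gives (iii).
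\end{proof}

\begin{corollary}[Sharpness]\label{cor:sharp}
Let Assumption~\ref{as:noise} hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose the values $v_i$ lie in a known bounded set and all players maximize $\E u(X_i)$, for a known concave $u$ with slopes between two positive constants. A settlement of finite stake that implements exactly exists if and only if $u$ is not affine.
\item If all players have preference $U_\kappa$ with $\beta=1/2$, the infimum of the stakes of settlements that implement exactly is $\Theta(1/\kappa)$ as $\kappa\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The affine case is Theorem~\ref{thm:lower} with $\kappa=0$. Otherwise scale $u$ so that $1\le u'\le M$, and add to each charge an independent amount uniform on $[-A,A]$. This replaces $u$ by its average $\tilde u$ over a window of length $2A$. The function $\tilde u$ is concave, has the same slope bounds, and satisfies $\tilde u''(x)=(u'(x+A)-u'(x-A))/(2A)$ almost everywhere. For a large fixed $A$, this is bounded above by a negative constant within distance $2W$ of every possible $x_i$. Apply Example~\ref{ex:eu} and Theorem~\ref{thm:main}.

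(b) Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:main}(iii), using $M=1+2\kappa$, $\gamma=\kappa/(12W)$ and $\eta=1/4$ from Example~\ref{ex:cvar}.
\end{proof}

\begin{remark}[Risk-neutral players]
Step 2 does not use (U2). If some or all players satisfy only (U1), then \eqref{eq:foc} and $\|h\|\le2W$ still give $\delta_i\,\E_iL'(\Delta)\le CM/K$. Summing as in Step 5 shows that every equilibrium has $\E\Delta^2\le CM/K$.
\end{remark}

\subsubsection{Charges to Honest Participants}

\begin{proposition}[Cost of honesty]\label{prop:honest}
Under the settlement of Theorem~\ref{thm:main}, for every type profile and truthful messages,
\[
\E\,\Pi_i=(p_i-c(R))\,d_i .
\]
\begin{enumerate}[label=(\alph*)]
\item With $p_i=c(R-r_i)$, the expected charge is never positive. It is zero unless removing player $i$ changes the day-ahead price.
\item With $p_i=p^*$, her profit is $x_i+Y_i$, where $\E Y_i=0$ and $\E|Y_i|\le C(1+M^2/\gamma)/\lambda$.
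\end{enumerate}
\end{proposition}

\begin{proof}
At the truthful profile $\rho=\xi$. We have $\E\ell(\xi)=L(0)$, $\E\chi_0(\xi)=1$ and $\E\chi_1(\xi)=0$, so $\E Y_i=g_id_i$. Since $\E z_{iJ}=0$ and $\E\bar c_J=p^*$, the formula follows from \eqref{eq:charge}. Part (a) holds because $c$ is nondecreasing. In (b), $\Gamma=0$ and $\E|Y_i|=2KL(0)$, so Lemma~\ref{lem:score}(a) gives the bound.
\end{proof}

Strengthening the fine therefore does not raise the expected charge to an honest player. In (b), \eqref{eq:lip} shows that her utility tends to that of the sure profit $x_i$ as $\lambda\to\infty$, although $F$ grows. In (a), the price gap is returned through the lottery, and we do not claim that her risk becomes small.

\subsubsection{Budget Balance}

As in \citet{kktz}, the charges go to a neutrality account. By Proposition~\ref{prop:honest}, its expected balance under truthful play is zero in version (a) whenever no single player moves the day-ahead price. In version (b) it is zero whenever $c(R)=p^*$. The account does bear risk, since it is the counterparty to the swaps.

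\subsection{Robustness}

\subsubsection{An Imprecisely Known Noise Law}

With first-order risk aversion, the swap need not be exactly fair. For the next theorem we drop Assumption~\ref{as:noise}. The vector $\pi$ is now the operator's \emph{estimate} of the bin probabilities, with $\pi_{\min}>0$, and $p^*,x_i,e_i,\mathcal E$ are defined from it.

\begin{theorem}[Exactness under misspecification]\label{thm:robust}
Suppose all preferences satisfy \textup{(U1)}, and satisfy \eqref{eq:first} with some $\nu>0$ for all $Y,H$ as in \textup{(U2)}. Put $\tau=\nu\pi_{\min}/(12M)$. Let the noise have any law with mean zero, $|\xi|\le\bar\xi$, density at most $\Lambda$, and bin probabilities within total variation distance $\tau$ of $\pi$. Use the charge \eqref{eq:charge}, where $Y_i=-F$ with probability $K\rho^2/(2F)$ and $Y_i=0$ otherwise, and
\[
F=K\max\big\{\bar\xi+T,\ (\bar\xi+T)^2/\min(\eta,\tau)\big\}.
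\]
\begin{enumerate}[label=(\alph*)]
\item If $K\ge16\,TMW(k\Lambda+1)(k\Lambda/\tau)^2$, conclusions (i) and (ii) of Theorem~\ref{thm:main} hold.
\item If $k\Lambda\bar d<\tau$, conclusion (i) holds for every $K>0$.
\end{enumerate}
\end{theorem}

Part (b) applies when each player's demand is small relative to the noise. The swap and an arbitrarily small fine then make truth-telling a strict equilibrium. For the preferences of Example~\ref{ex:cvar}, the condition does not involve the size of the portfolios. Expected charges to honest players need not be zero in this theorem.

\begin{proof}
The fine has probability at most $\min(\eta,\tau)/2$. A shift of the imbalance by $t$ changes its bin with probability at most $k\Lambda|t|$. Comparing each of the two laws below with its version in which $Y$ is set to zero, we get
\[
\TV(q_\delta,\pi\otimes q_\delta^Y)\le\tau+k\Lambda\,\E_i|\Delta|+2\Pr(Y_i\neq0)\le2\tau+k\Lambda\,\E_i|\Delta| .
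\]
Repeat Step 1 of the proof of Theorem~\ref{thm:main} with \eqref{eq:first} in place of (U2). A best response with $h\neq0$ must have $\TV(q_\delta,\pi\otimes q_\delta^Y)\ge\nu\pi_{\min}/(4M)=3\tau$. Thus
\begin{equation}\label{eq:gap}
h\ne0\quad\Longrightarrow\quad k\Lambda\,\E_i|\Delta|\ge\tau .
\end{equation}

(b) Against truthful opponents $|\Delta|\le\bar d$, so $h=0$. By (U1) the player then minimizes the probability of the fine. This is proportional to $\delta^2+\E\xi^2$, so $\delta=0$.

(a) By \eqref{eq:gap}, every best response has $\|h\|\le2W(k\Lambda/\tau)^2\,\E_i\Delta^2$. Here $\phi'(\delta)=K\,\E_i\Delta$ and $\TV(q_\delta,q_{\delta'})\le(k\Lambda+1)|\delta-\delta'|$. Step 2 therefore gives $\sgn(\delta)\,K\,\E_i\Delta\le4M(k\Lambda+1)\|h\|$. With the stated $K$ we obtain $\delta_i\,\E_i\Delta\le\E_i\Delta^2/(2n)$. This is \eqref{eq:key} with $L'(t)=t$. Steps 4 and 5 now apply, with \eqref{eq:gap} in place of \eqref{eq:h}.
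\end{proof}

\subsubsection{Unbounded Marginal Utility}

Condition (U1) excludes exponential utility. Such players care mostly about the states in which they are fined, and a different argument is needed.

\begin{theorem}[Bounded absolute risk aversion]\label{thm:cara}
Let Assumption~\ref{as:noise} hold and fix $0<\underline A\le\overline A$. Suppose each player maximizes the expectation of a private utility $u\in C^2(\R)$ with $u'>0$ and $\underline A\le-u''/u'\le\overline A$. Then there is a settlement of finite stake in which the truthful message is the unique best response to truthful opponents, and the expected charge at the truthful profile is $(p^*-c(R))d_i$.
\end{theorem}

\begin{proof}
Let $\epsilon=1/(1+\|\ell\|_\infty)$. Use the charge \eqref{eq:charge}, where $Y_i$ now consists of a fine $F$ imposed with probability $\epsilon(\lambda^{-1}+\ell(\rho))$ and a sure refund $\epsilon F(\lambda^{-1}+L(0))$. The expected charge is as stated. We will choose $\lambda$ and then $F$. In this proof the constants $C,c_1>0$ may depend on $\underline A$ and $\overline A$, but not on $u$, $\lambda$ or $F$.

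\smallskip\noindent\emph{Step 1: The utility loss from a fine.}
Translate $u$ by the base profit plus the refund, which preserves the bounds on $-u''/u'$. Put $\omega(x)=u(x)-u(x-F)$ and $m(x)=u'(x-F)$. For $s\ge0$, the ratio $u'(x-F+s)/m(x)$ lies between $e^{-\overline As}$ and $e^{-\underline As}$. Hence, for all large $F$,
\[
m/(2\overline A)\le\omega\le m/\underline A,\qquad|\omega'|\le m,\qquad\omega''\ge\underline A\,m/2 .
\]
Also $e^{-2\overline AW}\le m(x)/m(0)\le e^{2\overline AW}$ for $|x|\le2W$. Since $\pi\cdot h=0$, the numbers $y_j=\omega(h_j)/\omega(0)$ satisfy
\[
c_1\le y_j\le C,\qquad|y_j-1|\le C\|h\|,\qquad\sum_j\pi_jy_j\ge1+c_1\|h\|^2 .
\]

\smallskip\noindent\emph{Step 2: Deviations raise the expected loss.}
Against truthful opponents, the expected utility of $(\delta,h)$ is
\[
\sum_jP_j(\delta)u(h_j)-\epsilon\,\omega(0)\,\Phi(\delta,h),\qquad\Phi(\delta,h)=\sum_j\big(\lambda^{-1}P_j(\delta)+S_j(\delta)\big)y_j .
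\]
By Step 1,
\[
\sum_jP_j(\delta)y_j=\sum_j\pi_jy_j+\sum_j(P_j(\delta)-\pi_j)(y_j-1)\ge1+c_1\|h\|^2-C|\delta|\,\|h\| .
\]
Next apply Lemma~\ref{lem:score} to $t\mapsto\sum_jS_j(t)y_j$. Its value at $0$ is at least $L(0)$. Its derivative at $0$ is $\sum_jS_j'(0)(y_j-1)$, which has absolute value at most $C\|h\|/\lambda$. Its second derivative is at least $c_1/2-C\lambda^{-2}$. So, for a large fixed $\lambda$,
\[
\Phi(\delta,h)-\Phi(0,0)\ge\frac{c_1}{\lambda}\|h\|^2-\frac C\lambda|\delta|\,\|h\|+\frac{c_1}8\delta^2\ge\frac{c_1}{2\lambda}\big(\|h\|^2+\delta^2\big).
\]

\smallskip\noindent\emph{Step 3: Choosing the fine.}
Concavity gives $\sum_jP_j(\delta)u(h_j)\le u(0)+Cu'(0)|\delta|\,\|h\|$ and $\omega(0)\ge Fu'(0)$. The gain from deviating is therefore at most
\[
u'(0)\Big[C|\delta|\,\|h\|-\frac{\epsilon Fc_1}{2\lambda}\big(\|h\|^2+\delta^2\big)\Big].
\]
For large $F$ this is negative whenever $(\delta,h)\ne(0,0)$.
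\end{proof}

\section{Conclusion}

A prosumer's motive to distort the day-ahead schedule and her exposure to real-time risk are described by the same vector. An operator who offers to take over the risk can therefore learn the motive and cancel it. In the model studied here, any uniform positive degree of risk aversion, with bounded marginal value of money, is enough to obtain the truthful total schedule in every equilibrium. With no risk aversion, no bounded settlement guarantees it in even one.

The result has limits. Hidden interests must be fixed payoffs contingent on the real-time bin, so a riskless side payment for a low report is not covered. Players know their own demands and cannot alter the noise. Our constants depend on the market, including the number of players, and the fines can be very large; Theorem~\ref{thm:lower} shows only that their growth as risk aversion vanishes is unavoidable. Determining the best dependence on the number of players, and allowing each player's own consumption to be uncertain, remain open.

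\begin{thebibliography}{99}\small

\bibitem[Allaz and Vila(1993)]{av}
B. Allaz and J.-L. Vila. Cournot competition, forward markets and efficiency. \emph{Journal of Economic Theory}, 59(1), 1993.

\bibitem[Bessembinder and Lemmon(2002)]{bl}
H. Bessembinder and M. Lemmon. Equilibrium pricing and optimal hedging in electricity forward markets. \emph{Journal of Finance}, 57(3), 2002.

\bibitem[Boutilier(2012)]{boutilier}
C. Boutilier. Eliciting forecasts from self-interested experts: Scoring rules for decision makers. In \emph{AAMAS}, 2012. arXiv:1106.2489.

\bibitem[Cowgill(2026)]{cowgill}
B. Cowgill. Contracting for decision-relevant beliefs. arXiv:2609.23285, 2026.

\bibitem[Dughmi and Peres(2012)]{dp}
S. Dughmi and Y. Peres. Mechanisms for risk averse agents, without loss. arXiv:1206.2957, 2012.

\bibitem[F\"ollmer and Schied(2016)]{fs}
H. F\"ollmer and A. Schied. \emph{Stochastic Finance: An Introduction in Discrete Time}. De Gruyter, 4th edition, 2016.

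\bibitem[Holmstr\"om(1982)]{holmstrom}
B. Holmstr\"om. Moral hazard in teams. \emph{Bell Journal of Economics}, 13(2), 1982.

\bibitem[Hossain and Okui(2013)]{ho}
T. Hossain and R. Okui. The binarized scoring rule. \emph{Review of Economic Studies}, 80(3), 2013.

\bibitem[H\"ubner(2026)]{hubner}
T. H\"ubner. On the design of stochastic electricity auctions. arXiv:2604.13603, 2026.

\bibitem[Jehiel and Moldovanu(2001)]{jm}
P. Jehiel and B. Moldovanu. Efficient design with interdependent valuations. \emph{Econometrica}, 69(5), 2001.

\bibitem[Kadane and Winkler(1988)]{kw}
J. Kadane and R. Winkler. Separating probability elicitation from utilities. \emph{Journal of the American Statistical Association}, 83(402), 1988.

\bibitem[Koumpis et~al.(2026)]{kktz}
N. Koumpis, K. Kar, L. Tassiulas and M. Zampetakis. Restoring incentive compatibility in two-stage energy markets with prosumers. arXiv:2606.25910, 2026.

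\bibitem[Kumar and Seppi(1992)]{ks}
P. Kumar and D. Seppi. Futures manipulation with ``cash settlement''. \emph{Journal of Finance}, 47(4), 1992.

\bibitem[Liu and Saona(2026)]{ls}
Y. Liu and R. Saona. Proper and optimal scoring rules for risk-averse agents. arXiv:2611.30563, 2026.

\bibitem[Miller et~al.(2007)]{mpzj}
N. Miller, J. Pratt, R. Zeckhauser and S. Johnson. Mechanism design with multidimensional, continuous types and interdependent valuations. \emph{Journal of Economic Theory}, 136(1), 2007.

\bibitem[Mirrlees(1999)]{mirrlees}
J. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. \emph{Review of Economic Studies}, 66(1), 1999.

\bibitem[Mossin(1968)]{mossin}
J. Mossin. Aspects of rational insurance purchasing. \emph{Journal of Political Economy}, 76(4), 1968.

\bibitem[Radner(1962)]{radner}
R. Radner. Team decision problems. \emph{Annals of Mathematical Statistics}, 33(3), 1962.

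\bibitem[Rockafellar and Uryasev(2000)]{ru}
R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2(3), 2000.

\bibitem[Roth and Malouf(1979)]{rm}
A. Roth and M. Malouf. Game-theoretic models and the role of information in bargaining. \emph{Psychological Review}, 86(6), 1979.

\bibitem[Segal and Spivak(1990)]{ss}
U. Segal and A. Spivak. First order versus second order risk aversion. \emph{Journal of Economic Theory}, 51(1), 1990.

\bibitem[Singhal et~al.(2026)]{singhal}
S. Singhal, L. Mitridati and L. Romao. Truthful production uncertainty in electricity markets: A two-stage mechanism. arXiv:2604.02455, 2026.

\bibitem[Song(2022)]{song}
Y. Song. Approximate Bayesian implementation and exact maxmin implementation: An equivalence. CRC TRR 190 Discussion Paper 362, 2022.

\bibitem[Ui(2016)]{ui}
T. Ui. Bayesian Nash equilibrium and variational inequalities. \emph{Journal of Mathematical Economics}, 63, 2016.

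\bibitem[V\'azquez et~al.(2002)]{vrp}
C. V\'azquez, M. Rivier and I. P\'erez-Arriaga. A market approach to long-term security of supply. \emph{IEEE Transactions on Power Systems}, 17(2), 2002.

\bibitem[W\"uthrich et~al.(2023)]{wyp}
M. W\"uthrich, M. York and D. C. Parkes. Belief elicitation from agents with competing incentives. arXiv:2302.14122, 2023.

\end{thebibliography}

\end{document}
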